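\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\FP}{\mathrm{FP}}
\newcommand{\FNP}{\mathrm{FNP}}
\newcommand{\R}{\mathrm{R}}

\title{\bf Weak Signal Inclusion Under Pervasive Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to retain a prescribed fraction of sparse Gaussian signals, with as few selections as possible, when the correlation matrix is unknown. Jeng and Hu gave a sufficient signal strength in terms of the mean absolute correlation. Their condition covers no signal below the classification boundary unless this mean is polynomially small. We give a tuning-free procedure for which the mean absolute correlation is replaced by the mean of a growing power of the absolute correlations. Correlations that tend to zero, however slowly, then leave the phase diagram unchanged. For classes defined by the number of correlations above a small constant, a lower bound for all threshold rules gives a necessary and sufficient condition on the signal strength in the sparse regime. We also treat correlations of constant size. For every $\rho<1$, signals below the classification boundary can be retained in the worst case if and only if the fraction of correlations exceeding $\rho$ is polynomially smaller than the fraction of signals. The positive part of this statement allows latent factors with arbitrary unknown loadings.
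\end{abstract}

\section{Introduction}

A screening study pays heavily for the signals it drops. A variant removed in the first stage of a genetic study is not examined again, and a voxel left off a functional map is not protected in surgery. In both settings many signals are weak, and correlation extends across the whole set of test statistics.

The difficulty is usually described by a phase diagram. Suppose that $p^{1-\gamma}$ of $p$ Gaussian statistics have mean at least $\sqrt{2r\log p}$ and the others have mean zero. Under independence, the signals can be separated from the noise above the classification boundary $r=\gamma$, and their presence can be detected well below it \citep{DJ}. \citet{JH} asked when the false negative proportion (FNP), the fraction of signals not selected, can be held at a chosen level by a threshold that is not needlessly low. For mean absolute correlation $p^{-\eta}$, their main theorem gives the sufficient condition $r>r_0$, where
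\begin{equation}\label{r0}
r_0=\min\{\gamma,(2\gamma-\eta)_+\}.
\end{equation}
The journal version \citep{JHSL} has the same boundary, and we know of no later improvement for unknown correlation. The condition reaches below the classification boundary only if the mean absolute correlation is smaller than the signal proportion. This excludes strong factor models, matrices of low rank, and very slowly decaying correlations.

We show that the restriction can largely be removed, and we identify the part that cannot.
\begin{enumerate}
\item At threshold $t$, the mean of $|\sigma_{ij}|$ can be replaced by the mean of $|\sigma_{ij}|^{t^2/5}$ (Theorem \ref{thm:main}). The procedure has the same inputs as that of Jeng and Hu. When the off-diagonal correlations tend uniformly to zero, at any rate, it works for $r>(2\gamma-1)_+$. Their procedure can fail there for every $r<\gamma$.
\item No threshold rule improves on $r_0$ when $p^{-\eta}$ is the fraction of large correlations (Theorem \ref{thm:lower}). If $r_0>0$ and the other correlations are below a small constant, the necessary and sufficient condition is that the signal strength exceed $\sqrt{2r_0\log p}$ by a diverging amount.
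\item Correlations bounded away from one, together with $o(\log p)$ latent factors, always leave room below the classification boundary (Theorem \ref{thm:strong}).
\end{enumerate}

Other work on false negative control includes \citet{CS} under independence, \citet{JZT} under block dependence, and \citet{JC} in linear regression. A recent preprint on transfer learning adjusts the screening with covariance information \citep{TL}. Our main procedure uses none.

Our estimator follows the empirical null idea of \citet{Efron}. \citet{Sch} expanded the realized null distribution in Gaussian derivatives. \citet{SS} fit this expansion to data, and \citet{KKP} use it to reconstruct the null tail without the correlation matrix. \citet{SG} separate low and high Hermite orders to bound the false discovery rate. Fitting a Hermite expansion is therefore not our idea. What FNP control requires in addition is an error that is small relative to the number of signals, at thresholds where false positives outnumber signals by a power of $p$. We obtain this accuracy by tying the degree and the fitting window to the threshold.

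\section{Method and Theory}

We observe
\begin{equation}\label{model}
(Z_1,\dots,Z_p)\sim N_p(\mu,\Sigma),\qquad \mu_j=A_j1\{j\in I_1\},\quad A_j>0,
\end{equation}
where $\Sigma=(\sigma_{ij})$ is an unknown, possibly singular, correlation matrix. The signal set $I_1$ has size $s=\lceil p^{1-\gamma}\rceil$, with $\gamma\in(0,1)$ fixed, and its complement is $I_0$. Put $\pi=s/p$ and $A_{\min}=\min_{j\in I_1}A_j$. As in the main theorem of \citet{JH}, $s$ is known; Section \ref{sec:s} removes this assumption. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$.

A threshold $t$ selects the variables with $Z_j\ge t$. Let $\R(t)$ be their number and $\FP(t)$ the number of them in $I_0$. Then
\[
\FNP(t)=1-\{\R(t)-\FP(t)\}/s .
\]
Fix $\beta\in(0,1)$. We call a data-dependent threshold $\hat t$ \emph{efficient} if, for every $\delta>0$, the event
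\begin{equation}\label{eff}
\mathcal E_\delta(\hat t)=\big\{\FNP(\hat t)\le\beta,\ \text{ and }\ \FNP(t)>\beta-\delta\ \text{ for all } t>\hat t\big\}
\end{equation}
has probability tending to one. These are the two conclusions of Jeng and Hu's theorem, with the second made simultaneous in $t$. We select $Z_j\ge t$ rather than $Z_j>t$ because the two requirements would otherwise be incompatible when all signal statistics coincide.

Jeng and Hu estimate $\FP(t)$ by its mean $(p-s)\bar\Phi(t)$. We predict its realized value from the observations below $t$. Let $\psi_0,\psi_1,\dots$ be the Hermite polynomials orthonormal under $\phi$, and put
\[
\tau_k=\sqrt{5k},\qquad \Psi_k=(\psi_0,\dots,\psi_k)^T,\qquad G_k=\int_{-\tau_k}^{\tau_k}\Psi_k\Psi_k^T\phi .
\]
For $k\ge1$ the matrix $G_k$ is positive definite. For $t\in[\tau_k,\tau_{k+1})$ define
\begin{equation}\label{fit}
\hat\theta_k=G_k^{-1}\sum_{j=1}^p\Psi_k(Z_j)1\{|Z_j|<\tau_k\},\qquad
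\widetilde{\FP}(t)=\int_t^\infty\hat\theta_k^T\Psi_k(x)\phi(x)\,dx .
\end{equation}
Let $\widehat{\FP}(t)$ be the point of $[0,\,pt^3e^{-t^2/2}]$ closest to $\widetilde{\FP}(t)$. Finally, set
\begin{equation}\label{that}
\widehat{\FNP}(t)=1-\frac{\R(t)-\widehat{\FP}(t)}{s},\qquad
\hat t=\max\big\{Z_j\ge\sqrt5:\ \widehat{\FNP}(Z_j)+Z_j^{-2}\le\beta\big\},
\end{equation}
with $\max\emptyset=-\infty$. The margin $Z_j^{-2}$ gives the level $\beta$ itself. Consistency of $\widehat{\FNP}$ alone would give only $\beta+o_P(1)$.

\subsection{Theoretical properties under arbitrary correlation}

We measure dependence by
\[
\bar\rho_a=p^{-2}\sum_{i,j}|\sigma_{ij}|^{\max(a,1)},\qquad a\ge0 .
\]
This is nonincreasing in $a$, and $\bar\rho_1$ is the mean absolute correlation. Define
\begin{equation}\label{mustar}
\omega(t)=\min\Big\{e^{-t^2/2},\ e^{-t^2/4}\,\bar\rho_{t^2/5}^{\,1/2}\,\log p\Big\},\qquad
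\mu_*=\inf\{t\ge0:\ \omega(t)\le\pi\}.
\end{equation}
For comparison, the condition of \citet{JH} when $\bar\rho_1=p^{-\eta}$ is $A_{\min}-\mu_{\min}\to\infty$, where $\mu_{\min}=\min\{\mu_1,\mu_2\}$ and
\[
\mu_1=\sqrt{2\gamma\log p},\qquad \mu_2=\sqrt{(4\gamma-2\eta)_+\log p+4\log\log p}.
\]

\begin{theorem}\label{thm:main}
For any sequence of models \eqref{model} with $A_{\min}-\mu_*\to\infty$, the threshold \eqref{that} is efficient. Moreover, $\mu_*\le\mu_{\min}$ whenever $\bar\rho_1\le p^{-\eta}$.
\end{theorem}

\citet{JHSL} state their condition with $\log\log\log p$ in place of $\log\log p$. If $\eta<2\gamma$, this changes $\mu_{\min}$ by $o(1)$. If $\eta>2\gamma$, then $\mu_*=0$ for large $p$, so we need only $A_{\min}\to\infty$. On the line $\eta=2\gamma$ we do not recover their smaller term for every $\Sigma$.

To display the gain in the phase diagram, fix $\rho\in[0,1)$, $\eta\in[0,1]$ and a constant $K\ge2$. Let
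\[
\mathcal C(\rho,\eta)=\big\{\Sigma:\ \#\{(i,j):|\sigma_{ij}|>\rho\}\le Kp^{2-\eta}\big\}.
\]
A matrix with $\bar\rho_1\le p^{-\eta}$ belongs to this class if $\rho>0$ and $K\ge1/\rho$. The class is much larger, since it also contains matrices with $\bar\rho_1\ge\rho$. For $0<\delta<\beta$ and $A=A_p>0$, the best worst-case probability of success is
\[
\Pi_\delta(A)=\sup_{\hat t}\ \inf\ P\{\mathcal E_\delta(\hat t)\}.
\]
The infimum is over models \eqref{model} with $\Sigma\in\mathcal C(\rho,\eta)$ and $A_{\min}\ge A$. The supremum is over all measurable thresholds, which may use $s,A,\rho,\eta$ and $K$.

\begin{theorem}\label{thm:lower}
Let $r_0$ be as in \eqref{r0}.
\begin{enumerate}
\item[(i)] If $r_0>0$, then $\Pi_\delta(A)\le\Phi\big(A-\sqrt{2r_0\log p}\big)+o(1)$.
\item[(ii)] If $A\le\sqrt{2r\log p}$ for a constant $r<\rho\gamma$, then $\Pi_\delta(A)\to0$.
\end{enumerate}
\end{theorem}

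Part (i) holds for $\rho=0$, where $\bar\rho_1\le Kp^{-\eta}$. Hence the boundary \eqref{r0} cannot be lowered as a function of the mean absolute correlation alone, and any improvement must use a finer measure of dependence. This is a worst-case statement. It makes no claim about a single matrix such as the identity.

\subsection{FNP control under strong correlation and latent factors}

When $\rho$ is not small, $\bar\rho_{t^2/5}$ may be too large for Theorem \ref{thm:main} to pass the classification boundary. A local extrapolation of the null counts still does so.

\begin{theorem}\label{thm:strong}
Let $0<\gamma<\eta\le1$ and $0\le\rho<1$. There are a constant $r<\gamma$ and an estimator $\widehat{\FP}$, constructed from $(\gamma,\eta,\rho)$ alone, with the following property. Suppose that
\[
\Sigma=BB^T+\Sigma',
\]
where $B$ has $o(\log p)$ columns, $\Sigma'$ is positive semidefinite, and at most $Kp^{2-\eta}$ entries of $\Sigma'$ exceed $\rho$ in absolute value. If $A_{\min}\ge\sqrt{2r\log p}$, then the threshold \eqref{that} based on this estimator is efficient.
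\end{theorem}

The loadings $B$ are unknown and may be zero. The estimator is given in \eqref{filter} below.

The three theorems combine into a phase diagram. Let $r^*=r^*(\gamma,\eta,\rho)$ be the infimum of the $r>0$ for which $\Pi_\delta(\sqrt{2r\log p})\to1$ for every $\delta\in(0,\beta)$. Put
\[
\kappa(\rho)=\min\Big\{1,\ \frac{10}{5+2\log(1/\rho)}\Big\},\qquad \kappa(0)=0 .
\]

\begin{corollary}\label{cor}
For all $\gamma\in(0,1)$, $\eta\in[0,1]$ and $\rho\in[0,1)$:
\begin{enumerate}
\item[(a)] $\max\{r_0,\rho\gamma\}\le r^*\le\max\{r_0,\kappa(\rho)\gamma\}$. In particular, $r^*\to r_0$ as $\rho\to0$.
\item[(b)] If $r_0>0$ and $\kappa(\rho)\gamma\le r_0$, then $\Pi_\delta(A)\to1$ if and only if $A-\sqrt{2r_0\log p}\to\infty$. The procedure \eqref{fit}--\eqref{that} succeeds whenever this holds.
\item[(c)] $r^*<\gamma$ if and only if $\gamma<\eta$.
\end{enumerate}
\end{corollary}

\subsection{FNP control with an unknown number of signals}\label{sec:s}

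Suppose that a continuous nonincreasing upper bound for $a\mapsto\bar\rho_a$ is known. Use it in \eqref{mustar} to obtain $\bar\omega$ and $\bar\mu$. In the manner of the lower-bound estimators of \citet{MR} and \citet{Jeng}, define
\[
\hat s=\max\Big\{1,\ \sup_{k:\,\tau_k^2\ge\log\log p}\big[\R(\tau_k)-\widehat{\FP}(\tau_k)-p\tau_k^3\bar\omega(\tau_k)\big]\Big\}.
\]
Here $\widehat{\FP}$ is the estimator based on \eqref{fit}, which does not involve $s$.

\begin{proposition}\label{prop:s}
If $A_{\min}-\max\{\bar\mu,\sqrt{\log\log p}\}\to\infty$, then $\hat s/s\to1$ in probability. Let $\hat t_{\hat s}$ be \eqref{that} with $\hat s$ in place of $s$. For every $\delta>0$, with probability tending to one, $\FNP(\hat t_{\hat s})\le\beta+\delta$ and $\FNP(t)>\beta-\delta$ for all $t>\hat t_{\hat s}$.
\end{proposition}

\subsection{Computational algorithm}

The procedure of Theorem \ref{thm:main} takes the statistics, $s$ and $\beta$ as input.
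\begin{enumerate}
\item Visit the observed values $z\ge\sqrt5$ in decreasing order.
\item At $z$, put $k=\lfloor z^2/5\rfloor$ and compute $\hat\theta_k$ if $k$ has changed. Evaluate $\widehat{\FP}(z)$ using $\int_z^\infty\psi_l\phi=l^{-1/2}\psi_{l-1}(z)\phi(z)$ for $l\ge1$.
\item Stop at the first $z$ with $\widehat{\FNP}(z)+z^{-2}\le\beta$ and select $\{j:Z_j\ge z\}$. If there is no such $z$, select every variable.
\end{enumerate}

\section{Examples}

Table \ref{tab} compares the sufficient conditions for four dependence structures. The comparison is analytic; we report no simulations.

\begin{table}[h]
\centering
\caption{Value of $r$ above which efficient FNP control is guaranteed.}\label{tab}
\begin{tabular}{l|c|c}
\hline
Dependence & Jeng and Hu & This paper\\
\hline
$|\sigma_{ij}|\asymp(1+|i-j|)^{-\alpha}$, $0<\alpha<1$ & $\min\{\gamma,(2\gamma-\alpha)_+\}$ & $(2\gamma-1)_+$\\
Rank $p^{o(1)}$ and $\max_{i\ne j}|\sigma_{ij}|\to0$ & $\gamma$ & $(2\gamma-1)_+$\\
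Equal correlation $(\log p)^{-2}$ & $\gamma$ & $(2\gamma-1)_+$\\
Finitely many strong factors, independent errors & $\gamma$ & less than $\gamma$\\
\hline
\end{tabular}
\end{table}

In the first three rows, only $O(p)$ entries exceed any fixed $\rho>0$. The procedure of Theorem \ref{thm:main} does not depend on $\rho$, so the upper bound in Corollary \ref{cor}(a) applies with $\eta=1$ and $\rho$ arbitrarily small. In the second row, $\bar\rho_1\ge p^{-2}\operatorname{tr}\Sigma^2\ge1/\operatorname{rank}\Sigma=p^{-o(1)}$. This row covers the sample correlation matrix of $p$ independent Gaussian predictors on $n$ subjects when $\log p\ll n=p^{o(1)}$. The last row is Theorem \ref{thm:strong} with $\rho=0$ and $\eta=1$. It includes fixed equal correlation and the factor model in the simulations of \citet{JH}.

The third row also shows that a new procedure is needed. Write $Z_j=\mu_j+\sqrt\varrho\,F+\sqrt{1-\varrho}\,\varepsilon_j$, with $\varrho=(\log p)^{-2}$ and independent standard normal $F,\varepsilon_j$. Let every $A_j$ equal $\sqrt{2r\log p}$, and put $t=\sqrt{2r'\log p}$ with $r<r'<\gamma$. Given $F\ge1$, for large $p$, $\FP(t)$ stochastically dominates a binomial variable with parameters $p-s$ and $\bar\Phi(t-\sqrt\varrho/2)$. The mean of that variable exceeds $(p-s)\bar\Phi(t)$ by $p^{1-r'-o(1)}$, which is much larger than both $s$ and its standard deviation. Jeng and Hu's estimate of $\FNP(t)$ is then zero with probability tending to one, so their threshold is at least $t$. But $\FNP(t)\to1$ in probability. Their procedure therefore loses almost all signals with probability at least $\bar\Phi(1)-o(1)$.

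\section{Conclusion and Discussion}

Pervasive correlation moves the number of false positives far from its mean, but much of this movement can be predicted from the observations below the threshold. A group of nearly identical null statistics cannot be predicted in this way, because it can imitate a group of signals. The number of large correlations thus determines the boundary when the other correlations are small. For every $\rho<1$, it also determines whether the classification boundary can be passed at all.

When $\gamma<\eta$ and $\kappa(\rho)\gamma>r_0$, we have not found the exact value of $r^*$. The gain in Theorem \ref{thm:strong} is not explicit, and its estimator requires bounds on $\rho$ and $\eta$. All results are asymptotic, and the constants in \eqref{fit} and \eqref{that} were chosen for the proofs. Their calibration for moderate $p$ remains to be studied.

\section{Appendix}

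Throughout, $p$ is large and $C$ is a constant that does not depend on $p$. For a set $H$ we write $\Phi(H)=\int_H\phi$, and $\|f\|_2^2=\int f^2\phi$. We use two forms of Mehler's formula. If $(Y,Y')$ is standard bivariate normal with correlation $\sigma\in[-1,1]$ and $\|f\|_2<\infty$, then
\begin{equation}\label{meh1}
Ef(Y)f(Y')=\sum_{l\ge0}\sigma^l\Big(\int f\psi_l\phi\Big)^2 .
\end{equation}
For $0\le z<1$,
\begin{equation}\label{meh2}
\sum_{l\ge0}z^l\psi_l(x)^2=(1-z^2)^{-1/2}\exp\{zx^2/(1+z)\}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}}

The first lemma applies to any estimator $\widehat{\FP}$.

\begin{lemma}\label{lem:reduce}
Let $t_0\to\infty$ and $A_{\min}-t_0\to\infty$. Suppose that, with probability tending to one, $|\widehat{\FP}(t)-\FP(t)|\le s/t^2$ for all $t\ge t_0$. Then the threshold \eqref{that} is efficient.
\end{lemma}

\begin{proof}
We have $E\,\FNP(t_0)\le\Phi(t_0-A_{\min})\to0$. So we may work on the event where the assumed bound holds and $\FNP(t_0)+2t_0^{-2}\le\beta$. Since $\beta<1$, some observation is at least $t_0$. The smallest such observation $z$ has $\FNP(z)=\FNP(t_0)$ and so belongs to the set in \eqref{that}. Thus $\hat t\ge t_0$, and $\FNP(\hat t)\le\widehat{\FNP}(\hat t)+\hat t^{-2}\le\beta$.

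Let $t>\hat t$. If no observation is at least $t$, then $\FNP(t)=1$. Otherwise the smallest such observation $z$ is not in the set in \eqref{that}, and $\FNP(t)=\FNP(z)>\beta-2t_0^{-2}$.
\end{proof}

The main estimate, proved in Section \ref{sec:unif}, holds with no condition on the signals.

\begin{lemma}\label{lem:unif}
For any $t_0\to\infty$, with probability tending to one, the following hold for all $t\ge t_0$:
\begin{align}
\FP(t)&\le pt^3e^{-t^2/2},\label{markov}\\
|\widehat{\FP}(t)-\FP(t)|&\le 7se^{-0.03t^2}+pt^3\omega(t).\label{envelope}
\end{align}
\end{lemma}

Take $t_0=(A_{\min}+\mu_*)/2$. Then $t_0$, $t_0-\mu_*$ and $A_{\min}-t_0$ all tend to infinity. The function $\omega(t)e^{t^2/4}$ is continuous and nonincreasing. Hence, for $t\ge t_0$,
\begin{equation}\label{decay}
\omega(t)\le\pi e^{-(t^2-\mu_*^2)/4}\le\pi e^{-t}.
\end{equation}
The right side of \eqref{envelope} is therefore at most $s(7e^{-0.03t^2}+t^3e^{-t})\le s/t^2$, and Lemma \ref{lem:reduce} gives efficiency.

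For the last claim, $\omega(\mu_1)\le p^{-\gamma}\le\pi$. If $\bar\rho_1\le p^{-\eta}$, then also
\[
\omega(\mu_2)\le e^{-\mu_2^2/4}p^{-\eta/2}\log p=p^{-(\gamma-\eta/2)_+-\eta/2}\le\pi .
\]
So $\mu_*\le\min\{\mu_1,\mu_2\}$. \qed

\subsection{Proof of Lemma \ref{lem:unif}}\label{sec:unif}

We use the dyadic argument of Rademacher and Menshov. For a signed measure $X$, its total variation measure is $|X|$.

\begin{lemma}\label{lem:chain}
Let $X$ be a random finite signed measure on $J=[x_0,x_1)$, where $x_1\le\infty$, with $EX(H)^2\le v\Phi(H)$ for all intervals $H\subset J$. Divide $J$ into $2^\ell$ consecutive half-open cells. There is a random variable $S\ge\max_{\text{cells }H}|X(H)|$ such that
\[
\sup_{t\in J}|X([t,x_1))|\le S+\max_{\text{cells }H}|X|(H),\qquad ES^2\le(\ell+1)^2v\Phi(J).
\]
\end{lemma}

\begin{proof}
For $0\le l\le\ell$, let $\mathcal D_l$ be the partition of $J$ into $2^l$ blocks of $2^{\ell-l}$ consecutive cells. Put $S=\sum_l\max_{H\in\mathcal D_l}|X(H)|$. The interval $[t,x_1)$ is a disjoint union of part of one cell and at most one block from each $\mathcal D_l$. This gives the first bound. Each term of $S$ has second moment at most $\sum_{H\in\mathcal D_l}EX(H)^2\le v\Phi(J)$, which gives the second.
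\end{proof}

Let $k_0=\lfloor t_0^2/5\rfloor$. We have $E\,\FP(\tau_k)\le p\tau_k^{-1}e^{-\tau_k^2/2}$. If \eqref{markov} fails at some $t\in[\tau_k,\tau_{k+1})$, then $\FP(\tau_k)>p\tau_k^3e^{-(\tau_k^2+5)/2}$. By Markov's inequality this has probability at most $Ck^{-2}$. Summing over $k\ge k_0$ proves \eqref{markov}.

Now fix $k\ge k_0\ge10$ and put $J=[\tau_k,\infty)$. By \eqref{meh2} with $z=1/e$,
\[
|\Psi_k(x)|^2\le e^k\sum_{l\ge0}e^{-l}\psi_l(x)^2\le2e^{k+0.27x^2}.
\]
Define the measure $\Lambda(H)=\int_H2e^{k+0.27x^2}\phi(x)\,dx$. Then
\[
\Lambda(J)\le e^k\int_{\tau_k}^\infty e^{-0.23x^2}dx\le\frac{e^{k-1.15k}}{0.46\,\tau_k}\le e^{-0.15k}.
\]
The matrix $I-G_k$ is positive semidefinite with trace at most $2\Lambda(J)\le1/2$. So $G_k^{-1}$ has operator norm at most $2$.

For a Borel set $H\subset J$ put
\[
c_H=\int_H\Psi_k\phi,\qquad Q_H(x)=c_H^TG_k^{-1}\Psi_k(x)1\{|x|<\tau_k\},\qquad f_H=1_H-Q_H .
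\]
If $|x|<\tau_k\le y$, then $|\Psi_k(x)||\Psi_k(y)|\le2e^{k+0.27y^2}$. Therefore
\begin{equation}\label{supQ}
\sup_x|Q_H(x)|\le2\Lambda(H).
\end{equation}
Since $\int Q_H\Psi_k\phi=c_H$, the function $f_H$ is orthogonal to $\psi_0,\dots,\psi_k$. Its two parts have disjoint supports, so Bessel's inequality gives
\[
\|f_H\|_2^2=\Phi(H)+c_H^TG_k^{-1}c_H\le3\Phi(H).
\]
By \eqref{meh1}, the signed measure $X(H)=p^{-1}\sum_{j\in I_0}f_H(Z_j)$ thus satisfies
\[
EX(H)^2\le3\bar\rho_{k+1}\Phi(H).
\]

By \eqref{supQ}, $X$ differs from a nonnegative measure by a signed measure whose total variation is at most $2\Lambda$. Hence $|X|(H)\le X(H)+4\Lambda(H)$. Apply Lemma \ref{lem:chain} with $p\le2^\ell<2p$ cells of equal $\Lambda$-measure. This gives a variable $S_k$ with
\[
\sup_{t\in J}|X([t,\infty))|\le2S_k+4e^{-0.15k}/p,\qquad ES_k^2\le C(\log p)^2\,\bar\rho_{k+1}\,e^{-\tau_k^2/2}.
\]
For $t\in[\tau_k,\tau_{k+1})$, the definition \eqref{fit} gives
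\[
\FP(t)-\widetilde{\FP}(t)=pX([t,\infty))-\sum_{j\in I_1}Q_{[t,\infty)}(Z_j).
\]
By \eqref{supQ}, the absolute value of this difference is at most $2pS_k+6se^{-0.15k}$.

With probability at least $1-\sum_{k\ge k_0}k^{-2}$, we have $S_k\le k(ES_k^2)^{1/2}$ for all $k\ge k_0$. Since $k\le t^2/5<k+1$, on this event
\[
|\widetilde{\FP}(t)-\FP(t)|\le7se^{-0.03t^2}+Cpt^2e^{-t^2/4}\,\bar\rho_{t^2/5}^{\,1/2}\log p\qquad\text{for all }t\ge t_0 .
\]
Here $Ct^2\le t^3$ for large $p$. When \eqref{markov} holds, projection onto $[0,pt^3e^{-t^2/2}]$ does not increase the error, and it leaves an error of at most $pt^3e^{-t^2/2}$. This proves \eqref{envelope}. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

We use the standard second-moment bound for sparse mixtures. Let $P_0$ be the law of $n$ independent standard normal variables. Let $P_g$ be the law obtained by choosing a uniform $k$-subset $S$ of them and redrawing those coordinates independently from a density $g$. Put $\lambda=\int g^2/\phi\ge1$, and let $S'$ be an independent copy of $S$. Any $i$ given coordinates lie in $S'$ with probability at most $(k/n)^i$. Therefore
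\begin{equation}\label{chi}
1+\chi^2(P_g,P_0)=E\lambda^{|S\cap S'|}\le\sum_{i=0}^k\binom ki(\lambda-1)^i(k/n)^i\le e^{\lambda k^2/n}.
\end{equation}
So the total variation distance between $P_g$ and $P_0$ tends to zero if $\lambda k^2/n\to0$.

\medskip\noindent\emph{Part (i).} Put $T=\sqrt{2r_0\log p}$ and fix $\epsilon>0$. Let $d=s$ if $\gamma\ge\eta$, and $d=\lfloor p^{1-\eta}\rfloor$ otherwise. Put $k=\lfloor s/d\rfloor$ and $n=\lfloor p/d\rfloor-1$. In both cases $kd/s\to1$ and $k^2/n\le Cp^{-r_0}$.

Form $n$ blocks of $d$ coordinates. The coordinates outside the blocks are independent of each other and of everything else. A fixed set of $s-kd$ of them are signals with mean $A$, and the others are null. Draw a uniform $k$-subset $S$ of the blocks, independent variables $U_i$ uniform on $[0,\epsilon]$, and independent standard normal $\xi_0,\dots,\xi_n$. Give every coordinate of block $i$ the value
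\[
A+U_i+\xi_0\quad\text{if }i\in S,\qquad\qquad \xi_i\quad\text{if }i\notin S .
\]
Given $(S,U)$, this is a model \eqref{model} with $s$ signals and $A_{\min}\ge A$. Its correlation matrix has at most $pd+s^2\le2p^{2-\eta}$ nonzero entries, because $2\gamma>\eta$. It suffices to bound the probability of $\mathcal E_\delta(\hat t)$ averaged over $(S,U)$.

Given $\xi_0=x$, the $kd$ signals in the blocks lie in $J_x=[A+x,A+x+\epsilon]$. If $\hat t$ is above $J_x$, then $\FNP(\hat t)\ge kd/s>\beta$. If $\hat t$ is below $J_x$, then the larger threshold $A+x$ has $\FNP(A+x)\le1-kd/s<\beta-\delta$. So $\mathcal E_\delta(\hat t)$ forces $\hat t\in J_x$.

Given $\xi_0=x$, the block values have law $P_g$ with $g$ uniform on $J_x$. If $J_x\subset[-T+\epsilon,T-\epsilon]$, then $\lambda\le1/\{\epsilon\phi(T-\epsilon)\}=o(p^{r_0})$. By \eqref{chi}, uniformly in such $x$, the law of the data is within $o(1)$ in total variation of a law $P_*$ that does not depend on $x$. The other values of $\xi_0$ have probability at most $\Phi(A-T+2\epsilon)+o(1)$. By Fubini's theorem, $\int P_*(\hat t\in J_x)\phi(x)\,dx\le\epsilon$. Hence
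\[
\Pi_\delta(A)\le\Phi(A-T+2\epsilon)+\epsilon+o(1)\le\Phi(A-T)+2\epsilon+o(1).
\]
Since $\epsilon$ is arbitrary, (i) follows.

\medskip\noindent\emph{Part (ii).} Form $n=\lfloor p/s\rfloor$ blocks of size $s$, and let the remaining coordinates be independent nulls. Choose one block $i_*$ uniformly, and choose $\theta$ uniformly from $[A,A+D]$, where $D=(\log p)^{1/4}$. For $j$ in block $i$, set
\[
Z_j=\sqrt\rho\,Y_i+\sqrt{1-\rho}\,\varepsilon_j,\qquad Y_i=\xi_i+\theta\rho^{-1/2}1\{i=i_*\},
\]
with independent standard normal $\xi_i,\varepsilon_j$. Only the diagonal entries of $\Sigma$ exceed $\rho$, so the model is admissible for each $(i_*,\theta)$.

Given $\theta$, the vector $Y$ has law $P_g$ with $k=1$ and $g$ the $N(\theta/\sqrt\rho,1)$ density. Choose $r'\in(r/\rho,\gamma)$. Conditioning $g$ on $|y|\le\sqrt{2r'\log p}$ changes it by $o(1)$ in total variation and makes $\lambda\le Cp^{r'}=o(n)$. By \eqref{chi}, uniformly in $\theta$, the law of the data is within $o(1)$ of a law that does not depend on $\theta$.

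The expected fraction of signals outside $[\theta-\sqrt D,\theta+\sqrt D]$ tends to zero. As in part (i), $\mathcal E_\delta(\hat t)$ therefore forces $|\hat t-\theta|\le\sqrt D$, except on an event of probability $o(1)$. Averaging over $\theta$ gives $\Pi_\delta(A)\le2/\sqrt D+o(1)$. \qed

\subsection{Proof of Theorem \ref{thm:strong}}

The estimator is a linear combination of weighted counts at shifted thresholds, and a polynomial $W$ encodes its coefficients. We split $W$ into two parts. One has small coefficients and is handled by a first moment. The other is a difference of high order and is handled by a second moment.

\medskip\noindent\emph{Step 1: constants.} Put
\[
L=\sqrt{2\gamma\log p},\quad \zeta=\eta/\gamma-1,\quad \nu=p^{-\eta}=e^{-(1+\zeta)L^2/2},\quad \rho_1=\frac{1+\rho}2,\quad \lambda=\rho_1^{-1/2}-1 .
\]
Note that $pe^{-L^2/2}\le s$. Fix $a\in(0,1/4)$ so small that
\begin{equation}\label{a}
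a\le\zeta/50,\qquad (1-4a)^2>\rho_1,\qquad 9e^5a^4/\lambda^2\le e^{-(1+\zeta)/2}.
\end{equation}
Let $n=\lceil L^2\rceil$ and $h=a/L$. For large $p$ we have $3nh\le4aL$ and $2nh^2\le3a^2$.

\medskip\noindent\emph{Step 2: the polynomial $W$.} For a Laurent polynomial $P(z)=\sum_mP_mz^m$, let $\|P\|=\sum_m|P_m|$. This norm is submultiplicative. Put $q(z)=-(1-z)^2/(4z)$. Then $q(e^{i\vartheta})=\sin^2(\vartheta/2)$ and $\|1-q\|=1$. Consider the disc and the arc
\[
\Delta=\{|z|\le e^{-a/3}\},\qquad \Gamma=\{|z|=1:\ q(z)\le0.9\}.
\]
They are disjoint and compact, and their union has connected complement. Runge's theorem \citep[Theorem 13.7]{Rudin} states that a function holomorphic near such a compact set is a uniform limit of polynomials on it. Approximate within $0.05$ the function equal to $1$ near $\Delta$ and $0$ near $\Gamma$. Take real parts of the coefficients, which is allowed because both sets are symmetric under conjugation, and adjust the constant term. This gives a real polynomial $w$, depending only on $a$, with
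\[
w(0)=1,\qquad |w-1|\le0.1\ \text{ on }\Delta,\qquad |w|\le0.1\ \text{ on }\Gamma .
\]

We amplify these bounds with the classical majority polynomial
\[
M_N(y)=y^N\sum_{i=0}^{N-1}\binom{N-1+i}{i}(1-y)^i .
\]
For $y\in[0,1]$, this is the probability of $N$ successes before $N$ failures in Bernoulli$(y)$ trials. Hence $M_N(y)+M_N(1-y)=1$ identically. The binomial coefficients sum to $\binom{2N-1}N\le4^N$, so $|M_N(y)|\le2^{-N}$ for complex $|y|\le0.1$.

Let $W=M_N(w)$ with $N=\lfloor\epsilon L^2\rfloor$. Its degree is at most $2N\deg w$, and $\|W\|\le\{4\|w\|(1+\|w\|)\}^N$. Fix $\epsilon\in(0,a]$ so small that $\deg W\le n$ and $\|W\|\le e^{aL^2}$. We have
\begin{equation}\label{W}
W(0)=1,\qquad |W-1|\le2^{-N}\ \text{ on }\Delta,\qquad |W|\le2^{-N}\ \text{ on }\Gamma .
\end{equation}

Split $W=V+V'$, where $V=WM_n(q)$ and $V'=WM_n(1-q)$. Both have exponents in $[-2n,3n]$. On $\Gamma$ we have $|V'|\le|W|\le2^{-N}$. On the rest of the unit circle, $|V'|\le e^{aL^2}2^{-n}\le2^{-N}$. So every coefficient of $V'$ is at most $2^{-N}$ in absolute value, and
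\begin{equation}\label{V}
\|V'\|\le6n2^{-N},\qquad \|V\|\le2e^{aL^2}.
\end{equation}
Moreover,
\begin{equation}\label{U}
V=(1-z)^{2n}U,\qquad U=W\,(-4z)^{-n}\sum_{i<n}\binom{n-1+i}{i}(1-q)^i,\qquad \|U\|\le e^{aL^2},
\end{equation}
and $U$ has exponents in $[-2n,n]$.

\medskip\noindent\emph{Step 3: the estimator.} Put $c=\epsilon/4$, $t_0=(1-c)L$ and $J=[t_0,2L)$. For $H\subset J$ define
\[
g_{u,H}(x)=\frac{\phi(x+u)}{\phi(x)}\,1\{x+u\in H\},\qquad f_{P,H}=\sum_mP_m\,g_{mh,H}.
\]
Then $g_{0,H}=1_H$ and $\int g_{u,H}\phi=\Phi(H)$. At a point with $y=x+u\in H$, we have $g_{u,H}(x)=e^{-uy+u^2/2}$. Set
\begin{equation}\label{filter}
\widehat{\FP}(t)=-\sum_{j=1}^pf_{W-1,[t,2L)}(Z_j)\qquad\text{for }t\in J .
\end{equation}
Set $\widehat{\FP}(t)=0$ for $t\ge2L$ and $\widehat{\FP}(t)=\R(t)$ for $t<t_0$. Take $r=(1-c/2)^2\gamma$, so that $A_{\min}-t_0\to\infty$.

We check the hypothesis of Lemma \ref{lem:reduce}. For $t\ge2L$, the bound \eqref{markov} gives $\FP(t)\le st^3e^{-3t^2/8}\le s/t^2$. For $t\in J$ and $H=[t,2L)$,
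\begin{equation}\label{decomp}
\FP(t)-\widehat{\FP}(t)=\FP(2L)+\sum_{j\in I_1}f_{W-1,H}(Z_j)+\sum_{j\in I_0}f_{W,H}(Z_j).
\end{equation}
Call a term \emph{negligible} if the supremum of its absolute value over $t\in J$ is $O_P(se^{-c'L^2})$ for some constant $c'>0$. It suffices to show that each term of \eqref{decomp} is negligible. The first term is, because its mean is at most $se^{-3L^2/2}$.

\medskip\noindent\emph{Step 4: signals and large loadings.} Cauchy's estimate and \eqref{W} give $|W_m|\le2^{-N}e^{ma/3}$ for $m\ge1$. For $1\le m\le n$ and $y\in J$ we have $y-mh/2\ge L/2$, so $g_{mh,H}\le e^{-ma/2}$. Hence $\sup_x|f_{W-1,H}(x)|\le C2^{-N}$, and the sum over $I_1$ is negligible. It also follows that
\begin{equation}\label{supp}
|f_{W,H}(x)|\le2\cdot1\{x\ge(1-3a)L\}.
\end{equation}

Write $Z-\mu=BF+\xi$, with $F$ a standard normal vector independent of $\xi\sim N(0,\Sigma')$. The rows $b_j$ of $B$ have norm at most one. Since $E|F|^2=o(L^2)$, we have $|F|\le aL$ with probability tending to one. Let
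\[
I_0'=\{j\in I_0:\ |b_j|^2\le1-\rho_1\}.
\]
For $j\in I_0\setminus I_0'$, the variance of $\xi_j$ is less than $\rho_1$. On the event $|F|\le aL$, by \eqref{supp}, these indices contribute at most twice the number of them with $\xi_j\ge(1-4a)L$. That number has mean at most $p\exp\{-(1-4a)^2L^2/(2\rho_1)\}$. By \eqref{a}, their contribution is negligible.

\medskip\noindent\emph{Step 5: the part $V'$.} Since $0\le g_{u,H}\le g_{u,J}$ and $\Phi(J)\le e^{-L^2/2+cL^2}$,
\[
E\sup_{t\in J}\Big|\sum_{j\in I_0'}f_{V',[t,2L)}(Z_j)\Big|\le p\|V'\|\Phi(J)\le6n\,2^{-N}e^{cL^2}s .
\]
This term is negligible because $c<\epsilon\log2$.

\medskip\noindent\emph{Step 6: the part $V$.} All but at most $K\nu p^2$ pairs $(i,j)$ in $I_0'$ satisfy $|\sigma_{ij}|\le1-\rho_1+\rho=\rho_1$. Define the $\ell^2$-valued function $\Theta(x)=(\rho_1^{l/2}\psi_l(x))_{l\ge0}$. By \eqref{meh1}, for every $f$ with $\|f\|_2<\infty$,
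\begin{equation}\label{second}
E\Big(p^{-1}\sum_{j\in I_0'}f(Z_j)\Big)^2\le K\nu\|f\|_2^2+\Big|\int f\Theta\phi\Big|_{\ell^2}^2 .
\end{equation}
For $|u|\le4aL$ and $H\subset J$, a change of variable gives
\begin{equation}\label{g}
\|g_{u,H}\|_2^2=\int_He^{-uy+u^2/2}\phi(y)\,dy\le e^{10aL^2}\Phi(H),\qquad
\int g_{u,H}\Theta\phi=\int_H\Theta(y-u)\phi(y)\,dy .
\end{equation}
We have $\psi_l'=\sqrt l\,\psi_{l-1}$ and $\binom li\lambda^i\le(1+\lambda)^l=\rho_1^{-l/2}$. So \eqref{meh2} with $z=\sqrt{\rho_1}$ gives, for $|x|\le3L$ and every $i\ge0$,
\begin{equation}\label{deriv}
|\Theta^{(i)}(x)|_{\ell^2}^2=i!\sum_{l\ge i}\rho_1^l\binom li\psi_{l-i}(x)^2\le C\,i!\,\lambda^{-i}e^{x^2/2}\le C\,i!\,\lambda^{-i}e^{5n},
\end{equation}
with $C$ independent of $i$.

Let $\nabla\Theta(x)=\Theta(x)-\Theta(x-h)$. By \eqref{U},
\[
\sum_mV_m\Theta(y-mh)=\sum_mU_m\nabla^{2n}\Theta(y-mh).
\]
For $y\in J$, each difference on the right is $h^{2n}$ times an average of $\Theta^{(2n)}$ over points of $[y-3nh,y+2nh]\subset[-3L,3L]$. By \eqref{deriv} and \eqref{a},
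\[
\Big|\sum_mV_m\Theta(y-mh)\Big|_{\ell^2}^2\le Ce^{2aL^2}\big\{(2nh^2)^2e^5/\lambda^2\big\}^n\le Ce^{2aL^2}\nu .
\]
Combine this with \eqref{V}, \eqref{second} and \eqref{g}. The signed measure $X(H)=p^{-1}\sum_{j\in I_0'}f_{V,H}(Z_j)$ satisfies
\[
EX(H)^2\le v\Phi(H),\qquad v=C\nu e^{12aL^2}.
\]

Divide $J$ into $2^\ell$ cells of equal normal measure at most $\nu e^{-5n}$, with $\ell=O(L^2)$. For a cell $H$, put $Y_m(H)=p^{-1}\sum_{j\in I_0'}g_{mh,H}(Z_j)$. By \eqref{second}, \eqref{g} and \eqref{deriv} with $i=0$,
\[
EY_m(H)^2\le C\nu e^{10aL^2}\Phi(H)\qquad\text{for }|m|\le3n .
\]
Since $|X|(H)\le\sum_m|V_m|Y_m(H)$, Minkowski's inequality gives $E\{|X|(H)\}^2\le Cv\Phi(H)$. The maximum of $|X|(H)$ over the cells thus has second moment at most $Cv\Phi(J)$. By Lemma \ref{lem:chain},
\[
E\sup_{t\in J}\{pX([t,2L))\}^2\le Cp^2L^4v\Phi(J)\le CL^4s^2e^{(12a+c-\zeta/2)L^2}\le CL^4s^2e^{-\zeta L^2/5}.
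\]
The last step uses $12a+c\le13a\le0.26\zeta$. So this term is negligible too, and Lemma \ref{lem:reduce} completes the proof. \qed

\subsection{Proof of Corollary \ref{cor}}

Put $\bar r=\max\{r_0,\kappa(\rho)\gamma\}$. We claim that, uniformly over $\mathcal C(\rho,\eta)$,
\begin{equation}\label{rbar}
\mu_*^2\le2\bar r\log p+5\log\log p .
\end{equation}
If $\bar r=\gamma$, this follows from $\mu_*\le\mu_1$. Otherwise $\bar r+\eta\ge2\gamma$ and, when $\rho>0$, $\bar r\{1+\frac25\log(1/\rho)\}\ge2\gamma$. On the class we have $\bar\rho_a\le\rho^a+Kp^{-\eta}$ for $a>0$. If $t^2$ equals the right side of \eqref{rbar}, it follows that
\[
\omega(t)^2\le(1+K)p^{-2\gamma}(\log p)^{-1/2}\le\pi^2,
\]
which proves the claim.

Theorems \ref{thm:main} and \ref{thm:strong} hold along every sequence of admissible models, and hence uniformly over the class. Part (a) follows from \eqref{rbar} and Theorems \ref{thm:main} and \ref{thm:lower}. In part (b), $\bar r=r_0>0$, so $\mu_*\le\sqrt{2r_0\log p}+o(1)$. This gives sufficiency, and Theorem \ref{thm:lower}(i) gives necessity. For part (c), if $\gamma\ge\eta$ then $r_0=\gamma$ and (a) applies. If $\gamma<\eta$, apply Theorem \ref{thm:strong} with $B=0$. \qed

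\subsection{Proof of Proposition \ref{prop:s}}

Work on the event of Lemma \ref{lem:unif} with $t_0=\sqrt{\log\log p}$. Since $\R(t)-\FP(t)\le s$ and $\omega\le\bar\omega$, we have $\hat s\le s(1+7e^{-0.03t_0^2})$.

Let $t_1$ be the first $\tau_k$ above the midpoint of $A_{\min}$ and $\max\{\bar\mu,t_0\}$. Then $A_{\min}-t_1\to\infty$, so $\FNP(t_1)=o_P(1)$. As in \eqref{decay}, $\bar\omega(t)\le\pi e^{-t}$ for $t\ge t_1$. Therefore
\[
\hat s\ge s\big\{1-\FNP(t_1)-7e^{-0.03t_1^2}-2t_1^3e^{-t_1}\big\}=s\{1-o_P(1)\}.
\]
Replacing $s$ by $\hat s$ multiplies $1-\widehat{\FNP}(t)$ by $s/\hat s=1+o_P(1)$. By \eqref{envelope}, the resulting estimate differs from $\FNP(t)$ by $o_P(1)$, uniformly in $t\ge t_1$. The argument of Lemma \ref{lem:reduce}, started at $t_1$ and with this error in place of $t^{-2}$, gives both conclusions. \qed

\end{document}
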